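\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Protecting Tests for the Equality of Two Log-Normal Means against One-Sided Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive measurements often err in a known direction. The Wald-type tests of Basu, Mandal, Mart\'{\i}n and Pardo for two log-normal means have bounded influence, yet lowering some observations of a sample can make them declare its mean the larger one. We determine the cost of removing this effect. A one-sided test is required to keep its level when any number of observations are moved in favour of the null hypothesis and a proportion $\varepsilon$ are gross errors. If the log-scale standard deviations are unrestricted, its power cannot exceed its level. If they are at most $S\geq1$, the sample sizes are equal, and the log-ratio of means to be detected is $\delta\leq S^{2}/4$, we find the required sample size and the tolerable $\varepsilon$ up to constant factors. For fixed $\delta$ this sample size has order $S^{3}\exp\{(S-\sqrt{\delta})^{2}/2\}$, whereas order $S^{4}$ suffices without one-sided errors. For standard deviations inside a compact interval and $\varepsilon=O(n^{-1/2})$, we obtain the exact asymptotic maximin power and attain it with tests that are monotone in every observation.
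\end{abstract}

\section{Introduction\label{sec1}}

Pollutant concentrations, rainfall amounts and medical costs are routinely modeled as log-normal, and it is usually their means that have to be compared. Such data contain occasional gross errors. They also contain errors whose direction is known but whose number and size are not: a specimen degrades, a cost goes partly unrecorded, or an interested party shades its reports. If the errors can only lower the first sample and raise the second, a finding that the first mean is larger ought to be all the more convincing. Procedures based on the log-normal model need not behave in this way. Lowering a small observation increases the fitted log-scale variance, and this can increase the fitted mean.

Tests for two log-normal means were developed by \citet{zhou} and \citet{km}, among others. The sensitivity of log-normal mean estimates to departures from the model was documented by \citet{myers} and \citet{schmoyer}. \citet{bmmp} proposed Wald-type tests based on the minimum density power divergence (MDPD) estimator of \citet{bhhj}. They showed that the influence functions are bounded and examined by simulation the effect of moving $5\%$ of one sample in one direction. Their air quality example involves a refinery with an incentive to overstate its readings. General two-sample tests of this kind are given by \citet{ghosh}. Breakdown points and efficiency--robustness trade-offs of minimum divergence estimators are studied by \citet{roy23,roy26}, and the breakdown of Wald-type tests by \citet{ke}. These robustness results concern a limited proportion of arbitrary errors.

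Errors of known direction have been studied in other problems. The closest work is that of \citet{carp}, who find the minimax rates for estimating a normal location under one-sided contamination, using bias-corrected quantiles. \citet{moitra} show that an apparently helpful adversary can move a detection threshold in random graphs. Monotonicity in the observations is one of the axioms of \citet{bl} for measures of location, and \citet{bassett} studies it together with the breakdown point. For a normal location, monotonicity is no obstacle, since the efficient estimator (the mean) and a highly robust one (the median) both have it. We know of no corresponding bounds for the log-normal mean.

In this paper we ask how far the robustness of the level in \citet{bmmp} can be strengthened to cover one-sided errors, by any test whatever. We work with the logarithms of two independent random samples $X_{1},\ldots,X_{n_{1}}$ and $Y_{1},\ldots,Y_{n_{2}}$. Let
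\[
F_{\theta,\sigma}=\mathcal{N}(\theta-\sigma^{2}/2,\sigma^{2}),
\]
so that $\log X\sim F_{\theta_{1},\sigma_{1}}$ and $\log Y\sim F_{\theta_{2},\sigma_{2}}$ give $E[X]=e^{\theta_{1}}$ and $E[Y]=e^{\theta_{2}}$. We test
\begin{equation}
H_{0}:E[X]=E[Y]\quad\text{against}\quad H_{1}:E[X]>E[Y].\label{hyp}
\end{equation}
A two-sided test that reports which mean is larger contains a test of (\ref{hyp}). Write $F\preceq F'$ if $F$ is stochastically smaller than or equal to $F'$. For $0\leq\varepsilon<1$, let $\mathcal{B}_{\varepsilon}(F,G)$ be the set of pairs $((1-\varepsilon)F+\varepsilon Q_{1},(1-\varepsilon)G+\varepsilon Q_{2})$, where $Q_{1}$ and $Q_{2}$ are arbitrary distributions. For a set $\Sigma\subset(0,\infty)$ of permitted standard deviations, put
\[
\mathcal{H}_{0}(\Sigma,\varepsilon)=\bigcup\left\{\mathcal{B}_{\varepsilon}(F,G):F\preceq F_{\theta,\sigma_{1}},\ G\succeq F_{\theta,\sigma_{2}},\ \theta\in\mathbb{R},\ \sigma_{1},\sigma_{2}\in\Sigma\right\}.
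\]
This set contains every model pair with $\theta_{1}\leq\theta_{2}$ and $\sigma_{1},\sigma_{2}\in\Sigma$. A test is a statistic $R$ with values in $[0,1]$. We call it \emph{protected} at level $\alpha\in(0,1)$ if $E[R]\leq\alpha$ throughout $\mathcal{H}_{0}(\Sigma,\varepsilon)$. We call it \emph{monotone} if it is nondecreasing in each $X_{j}$ and nonincreasing in each $Y_{j}$. Our bounds apply to all protected tests, and the tests that match them are monotone.

Let $\varphi$ and $\Phi$ be the density and distribution function of a standard normal variable $Z$, let $\Pb=1-\Phi$, and let $\Pb(z_{\alpha})=\alpha$. The main results are the following.
\begin{enumerate}
\item If $\Sigma=(0,\infty)$, no protected test has power above its level at any log-normal alternative (Proposition \ref{prop2}).
\item Let $\Sigma=(0,S]$ with $S\geq1$, let $n_{1}=n_{2}=n$, and let $0<\delta\leq S^{2}/4$. For detecting $\theta_{1}-\theta_{2}\geq\delta$ with prescribed error probabilities, the required $n$ and the tolerable $\varepsilon$ have the exact orders
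\begin{equation}
n\asymp\frac{(1+S\sqrt{\delta})^{2}}{\delta^{2}\,\Pb(S-\sqrt{\delta})},\qquad\varepsilon\asymp\frac{\delta\,\Pb(S-\sqrt{\delta})}{1+S\sqrt{\delta}}\label{orders}
\end{equation}
(Theorem \ref{th5}). Without one-sided errors, $n\asymp S^{4}/\delta^{2}$ and $\varepsilon\asymp\delta/S^{2}$ are enough.
\item Let $\Sigma$ be a compact interval with $\sigma_{1},\sigma_{2}$ in its interior, let the sample sizes be proportional, and let $\varepsilon=r/\sqrt{n_{1}+n_{2}}$. We find the exact maximin power against contiguous alternatives (Theorem \ref{th4}). For $r=0$, the variance $\sigma^{2}+\sigma^{4}/2$ in the classical power formula is replaced by an explicit $V(\sigma)$, which is equivalent to $2\sigma/\{e\varphi(\sigma)\}$ as $\sigma\rightarrow\infty$.
\end{enumerate}
The scale $e^{\sigma^{2}/2}$ is familiar as the sample size needed by a plain average of log-normal variables; see \citet{cd}. Here it is forced on every protected test, even at alternatives where the parametric model holds exactly.

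Section \ref{sec2} treats monotone estimators and their influence functions. The monotone Wald-type tests are constructed in Section \ref{sec3}. Section \ref{sec4} contains the bounds for arbitrary protected tests. Numerical examples are given in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Monotone estimators: influence function and efficiency\label{sec2}}

A normal distribution with standard deviation $s$ whose $\Phi(a)$-quantile is $y$ has
\begin{equation}
\theta=y-sa+s^{2}/2.\label{pivot}
\end{equation}
Thus $\theta$ can be changed a great deal while a high quantile is held fixed. A first consequence is that a monotone, Fisher consistent estimator of $\theta$ has breakdown point zero.

\begin{proposition}\label{prop1}
Let $T$ be a functional on the distributions on $\mathbb{R}$, possibly taking infinite values. Suppose that $T(F)\leq T(F')$ whenever $F\preceq F'$, and that $T(F_{\theta,\sigma})=\theta$ for all $\theta\in\mathbb{R}$ and $\sigma>0$. Then $\sup_{Q}T((1-\varepsilon)F_{\theta,\sigma}+\varepsilon Q)=\infty$ for all $\theta$, $\sigma$ and $\varepsilon\in(0,1)$.
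\end{proposition}

\begin{proof}
Let $\Pb(a)=\varepsilon$ and let $y$ be the $\Phi(a)$-quantile of $F_{\theta,\sigma}$. For $s>\sigma$, let $F'$ be the normal distribution with standard deviation $s$ and the same $\Phi(a)$-quantile, and let $Q$ be $F'$ conditioned on $(y,\infty)$. For $x\leq y$ we have $F_{\theta,\sigma}(x)\leq F'(x)$ and $Q(x)=0$. For $x>y$ we have $1-\varepsilon+\varepsilon Q(x)=F'(x)$. Hence $(1-\varepsilon)F_{\theta,\sigma}+\varepsilon Q\succeq F'$. By (\ref{pivot}), $T(F')\rightarrow\infty$ as $s\rightarrow\infty$.
\end{proof}

Next we consider local properties. Write the influence function of a regular estimator of $\theta$ at $F_{\theta,\sigma}$ as a function $\psi\in L^{2}(\Phi)$ of the standardized log-observation. It satisfies the usual consistency conditions \citep{hampel}, which here read
\begin{equation}
E[\psi(Z)]=0,\qquad E[Z\psi(Z)]=\sigma,\qquad E[(Z^{2}-1)\psi(Z)]=\sigma^{2}.\label{cons}
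\end{equation}
Let $\mathcal{M}(\sigma)$ be the set of nondecreasing $\psi\in L^{2}(\Phi)$ satisfying (\ref{cons}). For nondecreasing $\psi$, Fubini's theorem turns the last two expectations into $\int\varphi\,d\psi$ and $\int z\varphi\,d\psi$. So for $\psi\in\mathcal{M}(\sigma)$, the measure $d\nu=\varphi\,d\psi/\sigma$ is a probability measure with mean $\sigma$. Conversely, a compactly supported probability measure $\nu$ with mean $\sigma$ gives the element
\begin{equation}
\psi_{\nu}(x)=\sigma\int\frac{\one\{x>z\}-\Pb(z)}{\varphi(z)}\,d\nu(z)\label{psinu}
\end{equation}
of $\mathcal{M}(\sigma)$. A monotone estimator must therefore draw information from at least $\sigma$ standard deviations above the centre, where observations are scarce when $\sigma$ is large.

Put
\[
\Gamma(\psi)=\sup\psi-\inf\psi,\qquad D(\psi)=\sup_{x\leq y}\{\psi(x)-\psi(y)\}.
\]
The first quantity measures the effect of replacing an observation. The second measures how much the estimate can rise when an observation is lowered.

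\begin{theorem}\label{th1}
If $\psi$ satisfies (\ref{cons}), then for every $z>0$
\begin{equation}
\Gamma(\psi)\,\frac{\varphi(z)}{z}+D(\psi)\,z\varphi(1/z)\geq\sigma\left(\sigma-z+\frac{1}{z}\right).\label{trade}
\end{equation}
For each $z$ with $1\leq z\leq\sigma$, some such $\psi$ gives equality. For every $\sigma>0$,
\[
\min_{\psi\in\mathcal{M}(\sigma)}\Gamma(\psi)=\sigma/\varphi(\sigma).
\]
\end{theorem}

\begin{proof}
Let $P(x)=(x-z)(x+1/z)$. By (\ref{cons}), $E[\psi P]$ is the right side of (\ref{trade}). A primitive of $P\varphi$ is $-(x-z+1/z)\varphi(x)$. Hence the integrals of $|P|\varphi$ over $(-\infty,-1/z)$ and $(z,\infty)$ are $z\varphi(1/z)$ and $\varphi(z)/z$, and its integral over the middle interval is their sum. Let $m_{1},m_{2},m_{3}$ be the averages of $\psi$ with weight $|P|\varphi$ over the three intervals, from left to right. Then
\[
E[\psi P]=(m_{1}-m_{2})\,z\varphi(1/z)+(m_{3}-m_{2})\,\varphi(z)/z,
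\]
which gives (\ref{trade}).

For equality, centre the function $D\one\{x<-1/z\}+\Gamma\one\{x>z\}$, where
\[
D=\frac{\sigma(\sigma-z)}{(z+1/z)\varphi(1/z)},\qquad\Gamma=\frac{\sigma(\sigma+1/z)}{(z+1/z)\varphi(z)}.
\]
It satisfies (\ref{cons}), and $0\leq D\leq\Gamma$ when $1\leq z\leq\sigma$. Finally, (\ref{trade}) with $z=\sigma$ and $D(\psi)=0$ gives $\Gamma(\psi)\geq\sigma/\varphi(\sigma)$. This value is attained in (\ref{psinu}) by the point mass at $\sigma$.
\end{proof}

So even approximate monotonicity is expensive. If $\Gamma(\psi)\leq\sigma^{k}$ for a fixed $k>0$, the choice $z=\sqrt{2k\log\sigma}$ gives $D(\psi)\geq(1-o(1))\sigma^{2}\sqrt{\pi/(k\log\sigma)}$ as $\sigma\rightarrow\infty$.

We now find the least variance in $\mathcal{M}(\sigma)$. For $c\in\mathbb{R}$ define
\[
\kappa=\kappa(c)=\frac{E[(c-Z)_{+}^{2}]}{E[(c-Z)_{+}]},\qquad g_{c}(z)=(z-c)_{+}^{2}+\kappa\,(z-c)_{+},
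\]
and
\[
A(c)=E[g_{c}'(Z)]=2\varphi(c)+(\kappa-2c)\Pb(c),\qquad B(c)=E[Zg_{c}'(Z)]=2\Pb(c)+\kappa\varphi(c).
\]

\begin{theorem}\label{th2}
For every $\sigma>0$ the equation $B(c)/A(c)=\sigma$ has a unique solution $c=c(\sigma)$, which is continuous and increasing in $\sigma$. The function $\psi_{\sigma}^{\ast}=\sigma(g_{c}-E[g_{c}])/A(c)$ is the almost everywhere unique minimizer of $E[\psi^{2}]$ over $\mathcal{M}(\sigma)$, and the minimum is
\begin{equation}
V(\sigma)=\frac{\sigma^{2}(\sigma+\kappa-2c)}{A(c)}.\label{V}
\end{equation}
As $\sigma\rightarrow\infty$, $V(\sigma)\sim2\sigma/\{e\varphi(\sigma)\}$.
\end{theorem}

\begin{proof}
The ratio $B/A$ is positive and continuous. It exceeds $c$, because $g_{c}'\geq0$ vanishes below $c$. Since $A=2E[(Z-c)_{+}]+\kappa\Pb(c)$, it is at most $\Pb(c)/E[(Z-c)_{+}]+\varphi(c)/\Pb(c)$, which tends to $0$ as $c\rightarrow-\infty$. So a solution $c$ exists, and the corresponding $\psi_{\sigma}^{\ast}$ belongs to $\mathcal{M}(\sigma)$.

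Let $P(z)=(z-c)^{2}+\kappa(z-c)$. The function
\[
P(z)-g_{c}(z)=(c-z)(c-z-\kappa)\one\{z<c\}
\]
has mean zero by the definition of $\kappa$. It is nonnegative to the left of $c-\kappa$ and nonpositive to the right. For $\psi\in\mathcal{M}(\sigma)$ we therefore have
\[
E[\psi\,(P-g_{c})]=E[\{\psi-\psi(c-\kappa)\}(P-g_{c})]\leq0,
\]
with equality for $\psi_{\sigma}^{\ast}$, which is constant below $c$. By (\ref{cons}), $E[\psi P]=\sigma(\sigma+\kappa-2c)$. It follows that $E[\psi\psi_{\sigma}^{\ast}]\geq E[\psi_{\sigma}^{\ast2}]=V(\sigma)$, and so
\[
E[\psi^{2}]\geq V(\sigma)+E[(\psi-\psi_{\sigma}^{\ast})^{2}].
\]
This proves optimality and uniqueness. The minimizer determines $c$, so $c$ is unique as well. Thus $B/A$ is a continuous increasing bijection from $\mathbb{R}$ onto $(0,\infty)$, and its inverse is continuous.

As $c\rightarrow\infty$, we have $\kappa=c+c^{-1}+O(c^{-3})$ and $\Pb(c)=\varphi(c)\{c^{-1}-c^{-3}+O(c^{-5})\}$. Hence
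\[
A=\varphi(c)\{1+2c^{-2}+O(c^{-4})\},\qquad B=\varphi(c)\{c+3c^{-1}+O(c^{-3})\},
\]
and $\sigma=c+c^{-1}+O(c^{-3})$. Consequently $\sigma+\kappa-2c\sim2/\sigma$ and $A\sim e\varphi(\sigma)$.
\end{proof}

\begin{remark}\label{rem1}
Since $g_{c}(Z)=E[P(Z)\mid\max(Z,c)]$, the function $\psi_{\sigma}^{\ast}$ lies in the span of the scores of a sample that is left-censored at the $\Phi(c)$-quantile of the population. Thus $V(\sigma)$ is the information bound for $\theta$ when the lowest proportion $\Phi(c)$ of the population is recorded only as lying below a detection limit.
\end{remark}

\section{Wald-type test statistics based on monotone estimators\label{sec3}}

A nondecreasing influence function does not by itself give a monotone test, because both the function and the standard error depend on the unknown $\sigma$. We deal with this by optimizing over a trial value of $\sigma$ instead of substituting an estimate.

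Let $\Sigma=[s_{0},S]$ with $0<s_{0}<S$, let $N=n_{1}+n_{2}$, and assume that
\begin{equation}
n_{i}/N\rightarrow w_{i}\in(0,1),\qquad\varepsilon_{N}=r/\sqrt{N},\quad r\geq0.\label{regime}
\end{equation}
For $i=1,2$ and $s\in\Sigma$, choose a probability measure $\nu_{i,s}$ with mean $s$. We require these measures to be weakly continuous in $s$ and supported in one compact interval $I$. Let $\psi_{i,s}\in\mathcal{M}(s)$ be the corresponding function (\ref{psinu}), and put
\begin{align*}
\tau^{2}(s_{1},s_{2})&=E[\psi_{1,s_{1}}^{2}]/w_{1}+E[\psi_{2,s_{2}}^{2}]/w_{2},\\
K(s_{1},s_{2})&=z_{\alpha}\tau(s_{1},s_{2})+r\sup\psi_{1,s_{1}}-r\inf\psi_{2,s_{2}}.
\end{align*}
Both functions are continuous, because
\begin{gather}
\sup\psi_{i,s}=s\int\frac{\Phi}{\varphi}\,d\nu_{i,s},\qquad\inf\psi_{i,s}=-s\int\frac{\Pb}{\varphi}\,d\nu_{i,s},\label{supinf}\\
E[\psi_{i,s}^{2}]=s^{2}\iint\frac{\Phi(\min(z,z'))-\Phi(z)\Phi(z')}{\varphi(z)\varphi(z')}\,d\nu_{i,s}(z)\,d\nu_{i,s}(z').\label{var}
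\end{gather}
Let $\widehat{q}_{i}(z)$ be the $\lceil n_{i}\Phi(z)\rceil$-th smallest log-observation of sample $i$.

\begin{definition}\label{def1}
Let $L_{i}(s)=\int\widehat{q}_{i}\,d\nu_{i,s}-s^{2}/2$. The monotone Wald-type statistic for (\ref{hyp}) is
\[
W_{N}=\sup_{s_{1}\in\Sigma}\ \inf_{s_{2}\in\Sigma}\left[\sqrt{N}\{L_{1}(s_{1})-L_{2}(s_{2})\}-K(s_{1},s_{2})\right],
\]
and the test rejects when $W_{N}>0$.
\end{definition}

Order statistics are nondecreasing in every observation, so this test is monotone at every sample size. At the model, the population value of $L_{i}(s)$ is $\theta_{i}-(s-\sigma_{i})^{2}/2$, and the optimization selects the correct standard deviations. We denote the contaminated contiguous alternatives by
\[
\mathcal{A}_{N}=\mathcal{B}_{\varepsilon_{N}}\big(F_{\theta+d/\sqrt{N},\sigma_{1}},F_{\theta,\sigma_{2}}\big).
\]

\begin{theorem}\label{th3}
Under (\ref{regime}), we have $\sup_{\mathcal{H}_{0}(\Sigma,\varepsilon_{N})}\Pr(W_{N}>0)\leq\alpha+o(1)$. Moreover, uniformly in $\theta\in\mathbb{R}$, $d\geq0$ and $\sigma_{1},\sigma_{2}\in\Sigma$,
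\[
\inf_{\mathcal{A}_{N}}\Pr(W_{N}>0)\geq\Phi\left(\frac{d-r\Gamma(\psi_{1,\sigma_{1}})-r\Gamma(\psi_{2,\sigma_{2}})}{\tau(\sigma_{1},\sigma_{2})}-z_{\alpha}\right)-o(1).
\]
\end{theorem}

\begin{proof}
By monotonicity, it is enough to consider two extreme configurations. For the level we take $d=0$, no one-sided errors, and gross errors at $+\infty$ in the first sample and $-\infty$ in the second. For the power we reverse the signs of the gross errors.

Let $\widehat{u}_{i}$ be the empirical quantile function of $n_{i}$ uniform variables. With gross errors at $+\infty$ or at $-\infty$, respectively, the standardized version $\widehat{z}_{i}(z)$ of $\widehat{q}_{i}(z)$ can be represented as
\[
\Phi^{-1}\left(\frac{\widehat{u}_{i}(\Phi(z))}{1-\varepsilon_{N}}\right)\quad\text{or}\quad\Phi^{-1}\left(\frac{\widehat{u}_{i}(\Phi(z))-\varepsilon_{N}}{1-\varepsilon_{N}}\right),\qquad z\in I,
\]
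on an event whose probability tends to one. The uniform quantile process converges weakly to a Brownian bridge $\mathbb{B}_{i}$. Hence $\sqrt{N}(\widehat{z}_{i}(z)-z)$ converges weakly, in the uniform norm on $I$, to
\[
\frac{w_{i}^{-1/2}\mathbb{B}_{i}(\Phi(z))+r\Phi(z)}{\varphi(z)}\quad\text{or}\quad\frac{w_{i}^{-1/2}\mathbb{B}_{i}(\Phi(z))-r\Pb(z)}{\varphi(z)}.
\]
So the independent processes $J_{i}(s)=\int\sqrt{N}(\widehat{z}_{i}(z)-z)\,d\nu_{i,s}(z)$ converge weakly, in the uniform norm on $\Sigma$, to Gaussian processes with continuous paths. Their distributions do not involve the unknown parameters.

Since $L_{i}(s)=\theta_{i}-(s-\sigma_{i})^{2}/2+\sigma_{i}J_{i}(s)/\sqrt{N}$, we have
\[
W_{N}=d+\sup_{s_{1}}\inf_{s_{2}}\left[-\tfrac{\sqrt{N}}{2}(s_{1}-\sigma_{1})^{2}+\tfrac{\sqrt{N}}{2}(s_{2}-\sigma_{2})^{2}+U(s_{1},s_{2})\right],
\]
where $U(s_{1},s_{2})=\sigma_{1}J_{1}(s_{1})-\sigma_{2}J_{2}(s_{2})-K(s_{1},s_{2})$. Setting $s_{2}=\sigma_{2}$ gives an upper bound, and setting $s_{1}=\sigma_{1}$ gives a lower bound. As $\sup|U|=O_{p}(1)$, the remaining optimization in each bound can be confined to $|s_{i}-\sigma_{i}|=O_{p}(N^{-1/4})$. Asymptotic equicontinuity of $U$ then gives
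\[
W_{N}=d+U(\sigma_{1},\sigma_{2})+o_{p}(1),
\]
uniformly in the parameters.

By (\ref{supinf}) and (\ref{var}), $U(\sigma_{1},\sigma_{2})$ is asymptotically normal with variance $\tau^{2}=\tau^{2}(\sigma_{1},\sigma_{2})>0$. Its limiting mean is $-z_{\alpha}\tau$ in the first configuration and $-z_{\alpha}\tau-r\Gamma(\psi_{1,\sigma_{1}})-r\Gamma(\psi_{2,\sigma_{2}})$ in the second. The same limits hold along every convergent sequence of pairs $(\sigma_{1},\sigma_{2})$. Uniformity follows from the compactness of $\Sigma$ and from P\'olya's theorem.
\end{proof}

\section{Limits on the robustness and power of protected tests\label{sec4}}

We begin by showing that an upper bound on the standard deviations is indispensable. The result is in the spirit of \citet{bs}.

\begin{proposition}\label{prop2}
For any $n_{1},n_{2}$, a test with level $\alpha$ on $\mathcal{H}_{0}((0,\infty),0)$ has power at most $\alpha$ at every pair $(F_{\theta_{1},\sigma_{1}},F_{\theta_{2},\sigma_{2}})$.
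\end{proposition}

\begin{proof}
Let $G_{s}$ be the distribution of $\max(U,U_{s})$, where $U\sim F_{\theta_{2},\sigma_{2}}$ and $U_{s}\sim F_{\theta_{1},s}$ are independent. Then $(F_{\theta_{1},\sigma_{1}},G_{s})\in\mathcal{H}_{0}((0,\infty),0)$. The total variation distance between $G_{s}$ and $F_{\theta_{2},\sigma_{2}}$ is at most $\Pr(U_{s}>U)$, which tends to zero as $s\rightarrow\infty$.
\end{proof}

The next theorem shows that the tests of Section \ref{sec3} achieve all that is asymptotically possible. Shrinking neighborhoods and the use of a projection to find a least favourable direction follow \citet{rieder78,rieder14}.

\begin{theorem}\label{th4}
Assume (\ref{regime}), and let $\Sigma=[s_{0},S]$, $\sigma_{1},\sigma_{2}\in(s_{0},S)$, $\theta\in\mathbb{R}$ and $d>0$. With the convention $0\cdot\infty=0$, put
\[
\rho=\sup_{\psi_{i}\in\mathcal{M}(\sigma_{i})}\frac{\{d-r\Gamma(\psi_{1})-r\Gamma(\psi_{2})\}_{+}}{\left(E[\psi_{1}^{2}]/w_{1}+E[\psi_{2}^{2}]/w_{2}\right)^{1/2}}.
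\]
\begin{enumerate}
\item[i)] Every sequence of tests with $\limsup_{N}\sup_{\mathcal{H}_{0}(\Sigma,\varepsilon_{N})}E[R_{N}]\leq\alpha$ satisfies
\[
\limsup_{N}\ \inf_{\mathcal{A}_{N}}E[R_{N}]\leq\Phi(\rho-z_{\alpha}).
\]
\item[ii)] For some such sequence of monotone tests, $\inf_{\mathcal{A}_{N}}E[R_{N}]\rightarrow\Phi(\rho-z_{\alpha})$. If $r=0$, a single sequence does this for all $\theta$, $\sigma_{1}$, $\sigma_{2}$ and $d$.
\item[iii)] We have $\rho>0$ if and only if $d>r\{\sigma_{1}/\varphi(\sigma_{1})+\sigma_{2}/\varphi(\sigma_{2})\}$. If $r=0$, then
\[
\rho=d\,\{V(\sigma_{1})/w_{1}+V(\sigma_{2})/w_{2}\}^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) Standardize sample $i$ by the mean and standard deviation of $F_{\theta,\sigma_{i}}$, and put $t=N^{-1/2}$. Choose smooth compactly supported functions $\chi_{i}\geq0$, bounded functions $k_{i},l_{i}\geq0$ with $E[k_{i}(Z)]=E[l_{i}(Z)]=1$, and real numbers $a_{i},b_{i}$ with
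\begin{equation}
(\sigma_{2}a_{2}+\sigma_{2}^{2}b_{2})-(\sigma_{1}a_{1}+\sigma_{1}^{2}b_{1})>0.\label{half}
\end{equation}
As null distribution of sample $i$, take the distribution of
\[
Z+t\{a_{i}+b_{i}Z+(-1)^{i}\chi_{i}(Z)\},
\]
contaminated in proportion $rt$ by the density $k_{i}\varphi$. Without $\chi_{i}$ and the contamination, this is the model with parameters $\theta+t(\sigma_{i}a_{i}+\sigma_{i}^{2}b_{i})+O(t^{2})$ and $\sigma_{i}(1+tb_{i})$. By (\ref{half}), the pair belongs to $\mathcal{H}_{0}(\Sigma,\varepsilon_{N})$ for large $N$. As alternative, take the element of $\mathcal{A}_{N}$ with contaminating densities $l_{i}\varphi$.

The distribution of $Z+tv(Z)$, for each function $v$ used here, has density $1+t\{zv(z)-v'(z)\}+o(t)$ relative to $\varphi$, with remainder in $L^{2}(\Phi)$. Indeed, its density is normal outside a fixed compact set and is smooth in $(t,z)$ on that set. Thus all four paths are differentiable in quadratic mean. Writing $\chi^{\circ}(z)=z\chi(z)-\chi'(z)$, the differences between the alternative and null scores are
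\begin{align*}
h_{1}&=(d/\sigma_{1}-a_{1})z-b_{1}(z^{2}-1)+\chi_{1}^{\circ}+r(l_{1}-k_{1}),\\
h_{2}&=-a_{2}z-b_{2}(z^{2}-1)-\chi_{2}^{\circ}+r(l_{2}-k_{2}).
\end{align*}
Give the pairs $h=(h_{1},h_{2})$ the Hilbert norm $\|h\|^{2}=w_{1}E[h_{1}^{2}]+w_{2}E[h_{2}^{2}]$. By local asymptotic normality \citep[Lemma 25.14]{vdv} and Le Cam's third lemma, the log-likelihood ratio of the alternative to the null converges to $\mathcal{N}(-\|h\|^{2}/2,\|h\|^{2})$ under the null. The Neyman--Pearson lemma then bounds the limiting power by $\Phi(\|h\|-z_{\alpha})$.

The pairs $h$ so obtained form a convex set. Let $h^{\ast}$ be the element of least norm in its closure. It remains to prove $\|h^{\ast}\|\leq\rho$, and we may assume $h^{\ast}\neq0$. Put $f_{1}=w_{1}h_{1}^{\ast}$ and $f_{2}=-w_{2}h_{2}^{\ast}$; both have mean zero. The projection inequality $\langle h^{\ast},h\rangle\geq\|h^{\ast}\|^{2}$ reads
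\begin{align}
\frac{d}{\sigma_{1}}E[Zf_{1}]&+\sum_{i=1}^{2}(-1)^{i}\left\{a_{i}E[Zf_{i}]+b_{i}E[(Z^{2}-1)f_{i}]\right\}\nonumber\\
&+\sum_{i=1}^{2}E[f_{i}\chi_{i}^{\circ}]-r\sum_{i=1}^{2}(-1)^{i}E[f_{i}(l_{i}-k_{i})]\geq\|h^{\ast}\|^{2}.\label{proj}
\end{align}
By continuity, it also holds when the left side of (\ref{half}) is zero.

The functions $\chi_{i}$ range over a cone, so $E[f_{i}\chi^{\circ}]=-\int f_{i}\,(\chi\varphi)'\,dz\geq0$ for every admissible $\chi$. Hence $f_{i}$ has a nonnegative distributional derivative and can be taken nondecreasing. Next, a linear form that is bounded below on the half-space (\ref{half}) is a multiple $\lambda\geq0$ of the form defining it. Therefore
\[
E[Zf_{i}]=\lambda\sigma_{i},\qquad E[(Z^{2}-1)f_{i}]=\lambda\sigma_{i}^{2},\qquad i=1,2.
\]
If $\lambda=0$, then $\int\varphi\,df_{i}=0$ and $f_{1}=f_{2}=0$, which was excluded. So $\psi_{i}=f_{i}/\lambda$ belongs to $\mathcal{M}(\sigma_{i})$. Set $a_{i}=b_{i}=0$ and $\chi_{i}=0$ in (\ref{proj}), and take the infimum over $k_{i}$ and $l_{i}$. This gives
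\[
\lambda\{d-r\Gamma(\psi_{1})-r\Gamma(\psi_{2})\}\geq\|h^{\ast}\|^{2}=\|h^{\ast}\|\,\lambda\left(E[\psi_{1}^{2}]/w_{1}+E[\psi_{2}^{2}]/w_{2}\right)^{1/2},
\]
and hence $\|h^{\ast}\|\leq\rho$.

ii) If $\rho=0$, use the constant test $\alpha$. Otherwise we approximate by compactly supported measures. Let $\psi\in\mathcal{M}(\sigma)$ have measure $\nu$. Restrict $\nu$ to $[-M,M]$, and add an atom of mass $|\int_{[-M,M]}(z-\sigma)\,d\nu|$ at $\sigma+1$ or $\sigma-1$, so that the integral of $z-\sigma$ becomes zero. After normalization this is a compactly supported probability measure $\nu^{M}$ with mean $\sigma$. The restriction amounts to clipping $\psi$, and the added mass tends to zero. Hence $E[\psi_{\nu^{M}}^{2}]\rightarrow E[\psi^{2}]$ and $\Gamma(\psi_{\nu^{M}})\rightarrow\Gamma(\psi)$ as $M\rightarrow\infty$.

The supremum defining $\rho$ is therefore approached by compactly supported measures $\nu_{1},\nu_{2}$. Let $\nu_{i,s}$ be the translate of $\nu_{i}$ by $s-\sigma_{i}$. Theorem \ref{th3} gives monotone tests of asymptotic level $\alpha$ whose limiting minimum power is arbitrarily close to $\Phi(\rho-z_{\alpha})$. A diagonal sequence attains this value.

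For $r=0$, apply the same truncation, for every $s\in\Sigma$, to the measure of $\psi_{s}^{\ast}$. That measure has density $g_{c(s)}'\varphi/A(c(s))$. For $M>\max(S,|c(s_{0})|)$ the atom is always at $s+1$, and the truncated measures are weakly continuous in $s$ by Theorem \ref{th2}. Their variances (\ref{var}) tend to $V(s)$ as $M\rightarrow\infty$. Theorem \ref{th3} is uniform in the parameters for each $M$, so one sufficiently slow sequence $M_{N}\rightarrow\infty$ serves for all of them.

iii) This follows from Theorems \ref{th1} and \ref{th2}.
\end{proof}

\begin{remark}
Few one-sided errors are needed for part i). Apart from gross errors, each null distribution in the proof is stochastically ordered with respect to its model distribution and lies within $O(N^{-1/2})$ of it in total variation. After their common part is removed, the remainders are still ordered. Only a proportion $O(N^{-1/2})$ of the observations therefore has to be moved. The bound is unchanged if one-sided errors are limited to a proportion $\gamma_{N}$ with $\sqrt{N}\gamma_{N}\rightarrow\infty$.
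\end{remark}

\begin{remark}
The one-sided versions of the tests of \citet{bmmp} are not protected, for any tuning parameter $\beta\geq0$. By the asymptotic expansion in their Section 2, the influence function of the MDPD estimator of $\theta$ has the form
\[
\psi_{\beta}(z)=P(z)\exp(-\beta\sigma z-\beta z^{2}/2)+\text{const},
\]
where $P$ is a polynomial of degree at most two. For $\beta=0$ this is a parabola. For $\beta>0$ it is nonconstant and has equal limits at $\pm\infty$. In both cases $\psi_{\beta}'<0$ on some interval. Take $\chi\geq0$ smooth, nonzero and supported in that interval, and lower the first sample by $Z\mapsto Z-\chi(Z)/\sqrt{N}$. By Le Cam's third lemma, the signed Wald-type statistic is shifted by a positive multiple of $-E[\psi_{\beta}'\chi]>0$. As $\chi$ can be scaled up, the size over $\mathcal{H}_{0}(\Sigma,0)$ tends to one. This does not contradict the theorems of that paper, which make no claim about such errors.
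\end{remark}

We now turn to finite samples. Let $\mathcal{H}_{1}(S,\delta,\varepsilon)$ be the union of the sets $\mathcal{B}_{\varepsilon}(F_{\theta_{1},\sigma_{1}},F_{\theta_{2},\sigma_{2}})$ over $\theta_{1}-\theta_{2}\geq\delta$ and $\sigma_{1},\sigma_{2}\in(0,S]$.

\begin{theorem}\label{th5}
Let $n_{1}=n_{2}=n$, $S\geq1$, $\Sigma=(0,S]$ and $0<\delta\leq S^{2}/4$. Put
\[
p=\Pb(S-\sqrt{\delta}),\qquad\eta=\frac{\delta}{1+S\sqrt{\delta}}.
\]
\begin{enumerate}
\item[i)] There is an uncontaminated pair in $\mathcal{H}_{1}(S,\delta,0)$ at which every test with level $\alpha$ on $\mathcal{H}_{0}(\Sigma,0)$ has power at most $\alpha+10\eta\sqrt{np}$.
\item[ii)] If $\varepsilon\geq17p\eta$, then $\mathcal{H}_{0}(\Sigma,\varepsilon)$ and $\mathcal{H}_{1}(S,\delta,\varepsilon)$ intersect.
\item[iii)] Let $\zeta=S-\sqrt{\delta-\eta}$ and $T_{i}=\sup_{0\leq z\leq\zeta}\{\widehat{q}_{i}(z)-z^{2}/2\}$. The monotone test that rejects when $T_{1}-T_{2}>\delta/2$ has error probability at most
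\[
C\left(\frac{1}{np\eta^{2}}+\frac{\varepsilon}{p\eta}\right)
\]
on both $\mathcal{H}_{0}(\Sigma,\varepsilon)$ and $\mathcal{H}_{1}(S,\delta,\varepsilon)$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two bounds on the increasing hazard function $\Lambda=\varphi/\Pb=-(\log\Pb)'$:
\begin{equation}
\Lambda(x)\leq1+x\quad(x\geq0),\qquad\Lambda(x)\geq(1+x)/3\quad(x\geq-1/4).\label{haz}
\end{equation}
The first is standard. The second follows from $\Lambda(x)>x$ and $\Lambda(-1/4)>1/2$. In particular, $\Lambda\leq2S$ on $[0,S]$.

i) Put
\[
m=\max\{\sqrt{\delta},1/(2S)\},\qquad a=S-m,\qquad u=m-\sqrt{m^{2}-\delta},\qquad s=S-u.
\]
Then $u\leq m\leq S/2$ and $u(2m-u)=\delta$, so $u\leq\delta/m$. Since $1+S\sqrt{\delta}\leq3Sm$ and $0\leq m-\sqrt{\delta}\leq1/(2S)$, we obtain
\begin{equation}
\log(S/s)\leq2u/S\leq6\eta,\qquad\Pb(a)\leq ep.\label{small}
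\end{equation}
By (\ref{pivot}), the values of $\theta$ for $S(Z-a)$ and $s(Z-a)$ differ by $u(m-u/2)=\delta/2$. Thus the distributions given by
\begin{equation}
\log X=\delta/2+S(Z-a),\qquad\log Y=s(Z-a)\label{alt}
\end{equation}
have $\theta_{1}-\theta_{2}=\delta$, and interchanging $s$ and $S$ gives equal means. Consequently the pair of distributions given by
\begin{equation}
\log X=\delta/2+\min\{s(Z-a),S(Z-a)\},\qquad\log Y=\max\{s(Z-a),S(Z-a)\}\label{null}
\end{equation}
belongs to $\mathcal{H}_{0}(\Sigma,0)$. The expressions (\ref{alt}) and (\ref{null}) agree when $Z\leq a$.

Let $f_{v}$ be the density of $\min(Z,a)+e^{-v}(Z-a)_{+}$. After an affine transformation in each sample, (\ref{alt}) has density $f_{0}$ and (\ref{null}) has density $f_{v}$ with $v=\pm\log(S/s)$. For $x>0$ we have $f_{v}(a+x)=e^{v}\varphi(a+e^{v}x)$. Under $f_{v}$, the score $\partial_{v}\log f_{v}$ is therefore distributed as
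\[
\ell=\{1-Z(Z-a)\}\one\{Z>a\},
\]
whatever the value of $v$. Integration by parts gives $E[Z(Z-a)_{+}]=\Pb(a)$ and $E[Z^{2}(Z-a)_{+}^{2}]=E[(Z-a)_{+}^{2}]+2\Pb(a)$. As $a\geq0$, it follows that
\[
E[\ell]=0,\qquad E|\ell|=2E[\ell_{+}]\leq2\Pb(a),\qquad E[\ell^{2}]=\Pb(a)+E[(Z-a)_{+}^{2}]\leq2\Pb(a).
\]
Integrating along the path from $0$ to $v$, we get
\begin{equation}
\frac{1}{2}\int|f_{v}-f_{0}|\leq|v|\,\Pb(a),\qquad\int\big(\sqrt{f_{v}}-\sqrt{f_{0}}\big)^{2}\leq\frac{v^{2}}{2}\,\Pb(a).\label{dist}
\end{equation}
The squared Hellinger distance in (\ref{dist}) is subadditive over the $2n$ observations, and its square root bounds the total variation distance. By (\ref{small}), the rejection probabilities under (\ref{alt}) and (\ref{null}) differ by at most $6\eta\sqrt{enp}\leq10\eta\sqrt{np}$.

ii) By (\ref{small}) and (\ref{dist}), the total variation distance between $f_{v}$ and $f_{0}$ is at most $6ep\eta\leq\varepsilon$. Then $(1-\varepsilon)\max(f_{v},f_{0})$ has integral at most $1-\varepsilon^{2}$. Any probability density that dominates it lies in both contamination neighborhoods. Apply this to each sample.

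iii) Note that $\eta\leq\sqrt{\delta}/S\leq1/2$ and $S/2\leq\zeta\leq S$. Put $\xi=\eta/10$ and $x_{0}=\zeta+\xi/(1+\zeta)$. Since $\zeta-(S-\sqrt{\delta})\leq\eta/\sqrt{\delta}\leq1/S$, the first bound in (\ref{haz}) gives $\Pb(x_{0})\geq e^{-3}p$.

Consider a sample from $(1-\varepsilon)F_{\theta,\sigma}+\varepsilon Q$, obtained by replacing each observation of a model sample with probability $\varepsilon$. Standardize it, and let $\Pb_{n}(x)$ and $\overline{F}_{n}(x)$ be the proportions of observations above $x$ before and after the replacement. The process $\Pb_{n}(x)/\Pb(x)$ is a martingale in $x$ with mean one and variance at most $1/\{n\Pb(x)\}$. By Doob's inequality, it deviates from one by more than $\xi/16$ somewhere on $(-\infty,x_{0}]$ with probability at most $256/\{n\xi^{2}\Pb(x_{0})\}$. By Markov's inequality, the proportion replaced exceeds $\xi\Pb(x_{0})/16$ with probability at most $16\varepsilon/\{\xi\Pb(x_{0})\}$. Outside these two events,
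\begin{equation}
|\overline{F}_{n}(x)/\Pb(x)-1|\leq\xi/8\quad\text{for all }x\leq x_{0}.\label{band}
\end{equation}

Let $0\leq z\leq\zeta$ and $z_{\pm}=z\pm\xi/(1+z)$, so that $z_{+}\leq x_{0}$. By (\ref{haz}), $\Lambda\geq(1+z)/4$ on $[z_{-},z_{+}]$. Hence (\ref{band}) implies
\[
\overline{F}_{n}(z_{+})\leq(1+\xi/8)e^{-\xi/4}\Pb(z)<\Pb(z)<(1-\xi/8)e^{\xi/4}\Pb(z)\leq\overline{F}_{n}(z_{-}).
\]
The standardized empirical quantile thus lies in $[z_{-},z_{+}]$, that is,
\[
\left|\widehat{q}(z)-\frac{z^{2}}{2}-\theta+\frac{(z-\sigma)^{2}}{2}\right|\leq\frac{\sigma\xi}{1+z}.
\]
Since $\sigma/(1+z)\leq1+|z-\sigma|$, the statistic $T$ of this sample is at most $\theta+\xi+\xi^{2}/2$. For a lower bound take $z=\min(\sigma,\zeta)$, which satisfies $z\geq\sigma/2$ and $(z-\sigma)^{2}\leq\delta-\eta$. Altogether,
\[
\theta-(\delta-\eta)/2-2\xi\leq T\leq\theta+2\xi.
\]

Suppose that (\ref{band}) holds in both samples. If $\theta_{1}=\theta_{2}$, then $T_{1}-T_{2}\leq\delta/2-\eta/10$. If $\theta_{1}-\theta_{2}\geq\delta$, then $T_{1}-T_{2}\geq\delta/2+\eta/10$. Under the null hypothesis, one-sided errors can only reduce $T_{1}-T_{2}$. Adding the probabilities of the four exceptional events completes the proof.
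\end{proof}

Theorem \ref{th5} gives (\ref{orders}) for any two prescribed positive error probabilities with sum less than one, with constants that depend only on them. For fixed $\delta$ and $S\rightarrow\infty$, the sample size has order $S^{3}\exp\{(S-\sqrt{\delta})^{2}/2\}$.

For comparison, suppose that only gross errors occur, with $\varepsilon$ below a small absolute constant. The estimator $\widehat{q}(0)+\{\widehat{q}(1)-\widehat{q}(0)\}^{2}/2$, which is not monotone, then has error $O_{p}(S^{2}(n^{-1/2}+\varepsilon))$ uniformly in $\sigma\leq S$. So $n$ of order $S^{4}/\delta^{2}$ and $\varepsilon$ of order $\delta/S^{2}$ suffice. Protection changes both orders by factors exponential in $S^{2}$.

\section{Numerical examples\label{sec5}}

Table \ref{tab1} evaluates the closed forms of Theorems \ref{th1} and \ref{th2}. The efficiency shown is $(\sigma^{2}+\sigma^{4}/2)/V(\sigma)$. By Theorem \ref{th4}, when $\sigma_{1}=\sigma_{2}=\sigma$ and $r=0$, it is the largest Pitman efficiency of a protected test relative to the classical Wald test.

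\begin{table}[ht]
\centering
\begin{tabular}{rrrrrr}
\hline
$c$ & $\Phi(c)$ & $\sigma$ & $V(\sigma)$ & Efficiency & $\sigma/\varphi(\sigma)$\\
\hline
$-1$ & 0.159 & 0.650 & 0.512 & 0.998 & 2.0\\
0 & 0.500 & 1.053 & 1.795 & 0.960 & 4.6\\
1 & 0.841 & 1.666 & 8.93 & 0.742 & 16.7\\
2 & 0.977 & 2.444 & 75.6 & 0.315 & 121\\
3 & 0.999 & 3.319 & 1365 & 0.053 & 2054\\
\hline
\end{tabular}
\caption{The censored proportion $\Phi(c)$ of Remark \ref{rem1}, the least variance, the greatest efficiency and the least oscillation of a nondecreasing influence function.}
\label{tab1}
\end{table}

\noindent\textbf{Example 1 (Air quality data):} In the carbon monoxide data analyzed by \citet{km} and \citet{bmmp}, the regulator's nine readings are $4$, $12.5$, $15$, $15$, $20$, $20$, $20$, $25$ and $170$. The maximum likelihood estimate of their mean is about $30$, against about $66$ for the refinery. If the reading $4$ is lowered to $0.1$, the regulator's estimate rises to about $73$, and the order of the two estimates is reversed. Both original samples have $\widehat{\sigma}<1$. Table \ref{tab1} indicates that, at such values, protection costs only a few per cent of asymptotic efficiency.

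\medskip
\noindent\textbf{Example 2 (Cloud data):} For the rainfall data in the same papers, both log-scale standard deviations are about $1.6$, near the third row of Table \ref{tab1}. At that row every protected test loses at least a quarter of the efficiency. Under the shrinking contamination (\ref{regime}), its worst-case limiting power exceeds its level only if $\theta_{1}-\theta_{2}$ exceeds about $33\varepsilon_{N}$.

\section{Conclusion\label{sec6}}

Bounded influence does not prevent a test for two log-normal means from being misled by errors that favour the null hypothesis. We have determined the cost of preventing this, exactly in the local asymptotic problem and up to constants for equal finite sample sizes. A known upper bound on the log-scale standard deviations is necessary. Given such a bound, the loss of asymptotic efficiency is small when these standard deviations are near one or below, and monotone Wald-type tests attain the optimum. For highly skewed populations the required sample size grows, and the tolerable contamination shrinks, exponentially in the log-scale variance. The lower bounds hold for all protected tests, so they cannot be avoided by another choice of divergence or tuning parameter.

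\end{document}
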